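# Complete Causal Verification in Probabilistic Logic Programming without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the distributions of a lifted probabilistic logic program determine the effects of all interventions. The known conditions are only sufficient, and they assume that the unknown data-generating program is faithful. We give a condition that is necessary and sufficient, can be decided for each database, and assumes neither faithfulness nor triangle freeness. It applies to learned programs with leak clauses and generic probabilities, subject to mild syntactic restrictions. None of these restrictions is placed on the data-generating program. We also obtain the exact condition under faithfulness. The proofs use the behaviour of noisy-or when individuals are duplicated, which orients edges that Markov equivalence and symmetry leave open.

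**Keywords**

Probabilistic Logic Programming, Causal Structure Discovery, Identifiability, Faithfulness, Noisy-Or

## 1. Introduction

We start with a program whose causal direction is invisible to conditional independence and yet is fixed by its distributions. Let the database be a directed graph with edge relation $e$ in which every node has a successor. For $\theta_1,\dots,\theta_4\in(0,1)$ consider

$$\mathbf P_0:=\begin{cases} r(X):\theta_1\\ s(X):\theta_2\\ r(X):\theta_3\leftarrow e(X,Y)\\ s(X):\theta_4\leftarrow r(X).\end{cases}$$

The ground graph consists of isolated edges $r(x)\to s(x)$. Reversing all of them changes no independence statement and breaks no symmetry.

Now replace every node by $t$ copies, so that a node $x$ with $n$ successors acquires $tn$ of them. With $z_i:=1-\theta_i$ we find

$$\pi(\neg s(x))=z_2\,(z_4+\theta_4z_1z_3^{tn}).$$

If a program gave $s(x)$ no causes, the logarithm of this probability would be a polynomial in $t$. But it is bounded and not constant, so the edges cannot be reversed.

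Rückschloß and Weitkämper [1] posed the problem of verifying the causal content of a learned program. Their main result [1, Theorem 8] concerns two programs that induce the same distribution on every database. It shows that they agree on interventions if both are faithful and triangle free and the clauses of one have certain shapes. They list the removal of triangle freeness and a complete criterion as future work.

Wurm, Rückschloß and Weitkämper [2] allow triangles by combining Meek's rules [3] with prescribed causal symmetries. Their test needs only one grounding, but it is again a sufficient test for faithful programs. For relational causal models, Maier et al. [4] give relational orientation rules, and Lee and Honavar [5] characterize Markov equivalence. All of these methods rest on independence and symmetry, so none of them verifies $\mathbf P_0$.

We work in the setting of [1, Theorem 8]. Our main result, Theorem 3, says that a regular program with generic probabilities is verifiable exactly when it has no *reversible arc*. It does not assume faithfulness, and its second part gives the exact answer when faithfulness is assumed. On the way, Theorem 2 removes triangle freeness from [1, Theorem 8] for arbitrary programs.

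Several ingredients come from earlier work. Duplication of individuals appears in [1, Lemma 4]. Poole et al. [6] study how relational models depend on population size, and Tian and Pearl [7] orient edges from changes of distribution. We also use Chickering's covered edge argument [8], Shachter's arc reversal [9], and the projectivity of programs without body-only variables, as in Jaeger and Schulte [10].

Section 2 fixes the semantics and introduces type graphs. Section 3 states the results, which are proved in the appendix.

## 2. Preliminaries

We recall two facts on Bayesian networks and the programs of [1]. We then group together the ground variables that no program can tell apart.

### 2.1. Bayesian Networks and Markov Equivalence

A distribution is **faithful** to a directed acyclic graph if its conditional independencies are exactly the d-separations of the graph. Graphs with the same d-separations are **Markov equivalent**. An **unshielded collider** is a subgraph $A\to C\leftarrow B$ with $A$ and $B$ non-adjacent. An edge $A\to B$ is **covered** if $\mathrm{Pa}(B)=\mathrm{Pa}(A)\cup\{A\}$.

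**Theorem 1** ([11], [8]). *Two directed acyclic graphs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders. Reversing a covered edge yields a Markov equivalent directed acyclic graph.*

### 2.2. Lifted Programs and Their Mechanisms

We use a finite multisorted relational vocabulary with **external**, **internal** and **random** predicates. The first two kinds are called **logical**. A **program** $\mathbf P=(\mathbf R,\mathbf I,\mathbf C)$ consists of a stratified datalog program $\mathbf I$ defining the internal predicates, integrity constraints $\mathbf C$, and a finite set $\mathbf R$ of **random clauses** $RC$ of the form

$$R:\pi(RC)\leftarrow R_1,\dots,R_m,L_1,\dots,L_n.$$

The **effect** $R$ is a random atom, the **causes** $R_i$ are random literals, the **condition** $L_1,\dots,L_n$ consists of logical atoms, and $\pi(RC)\in(0,1]$. Put $z_{RC}:=1-\pi(RC)$ and $\lambda_{RC}:=-\log z_{RC}$. Let $d(RC)$ count the variables of $RC$ that do not occur in its effect. The clause is **aggregating** if $d(RC)>0$ and **determinate** otherwise.

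A **database** $\mathcal E$ is a finite structure for the external predicates that satisfies $\mathbf C$ once $\mathbf I$ has been applied. Its **ground variables** are the ground random atoms. The **support** of a ground variable is the set of its arguments. A **world** $\omega$ gives each ground variable $A$ a value $\omega_A\in\{0,1\}$.

An **instance** of $RC$ is an interpretation of its variables that satisfies its condition. It is **injective** if distinct variables receive distinct individuals, and it **fires** in $\omega$ if its causes hold in $\omega$. The **ground graph** $\mathrm{Graph}_{\mathcal E}(\mathbf P)$ has an edge from the atom of each cause of an instance to the effect of that instance.

The following conventions are those of [1, Theorem 8].

**Assumption 1.** *There are no constants and no built-in equality. No head of a clause in $\mathbf I$ repeats a variable. All ground graphs are acyclic.*

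Every firing instance makes its effect true independently, with the probability of its clause. For a ground variable $A$ define

$$p_A^\omega(t):=\sum\lambda_{RC}\,t^{d(RC)},$$

where the sum runs over the instances with effect $A$ that fire in $\omega$. The **mechanism** of $A$ and the distribution of the program are

$$\kappa_A(\omega):=\begin{cases}e^{-p_A^\omega(1)}&\text{if }\omega_A=0,\\ 1-e^{-p_A^\omega(1)}&\text{if }\omega_A=1,\end{cases}\qquad\quad \pi(\omega)=\prod_A\kappa_A(\omega).$$

An intervention replaces some mechanisms by point masses. Two programs are **intervention equivalent** on $\mathcal E$ if they give the same distribution after every intervention. By intervening on all variables but one, we see that this holds exactly when their mechanisms coincide. A program is **faithful** if its distribution is faithful to its ground graph on every database.

### 2.3. Twins and Type Graphs

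Two individuals of the same sort are **twins** if exchanging one for the other in a single argument never changes the truth of an external atom. This is the Leibniz congruence of equality-free logic [12]. Write $\bar{\mathcal E}$ for the quotient of $\mathcal E$ by this relation.

A sort-preserving map $\mathcal E\to\mathcal F$ is **admissible** if it induces an isomorphism $\bar{\mathcal E}\to\bar{\mathcal F}$. If such a map exists, the two structures are **similar**. For example, $\mathcal E$ is similar to its **blow-up** $\mathcal E^t$, in which every individual is replaced by $t$ twins. Given $\mathbf P$, we put $\hat{\mathcal E}:=\mathcal E^{N+1}$, where $N$ is the largest number of variables in a random clause of $\mathbf P$.

**Definition 1** (Type Graph). The **type** of a ground variable $A$ is the isomorphism class of $(\bar{\mathcal E},\bar A)$, where $\bar A$ is the image of $A$ in $\bar{\mathcal E}$. The **type graph** $T_{\mathcal E}(\mathbf P)$ arises from $\mathrm{Graph}_{\mathcal E}(\mathbf P)$ by identifying variables of equal type. Its edges are called **arcs**.

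**Lemma 1.** *Let $\mathcal F$ be a finite structure similar to a database $\mathcal E$.*

i) *$\mathcal F$ is a database. Admissible maps preserve and reflect logical atoms, send instances to instances, and preserve types.*

ii) *$T_{\mathcal F}(\mathbf P)=T_{\mathcal E}(\mathbf P)$, and this graph is acyclic. In particular, variables of equal type are never adjacent.*

iii) *Every instance in $\mathcal F$ is the image of an injective instance in $\hat{\mathcal E}$ under an admissible map $g^*$. Suppose further that the effect of the clause repeats no variable and that the instance has effect $g(D)$, where $g:\hat{\mathcal E}\to\mathcal F$ is admissible and $D$ has distinct arguments. Then the injective instance can be chosen with effect $D$, and with $g^*=g$ on the support of $D$.*

## 3. Deciding the Causal Content of Lifted Programs

We think of $\mathbf P$ as the learned program and ask what the data-generating program could be.

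**Problem 1.** A **rival** of $\mathbf P$ is a program $\mathbf P'$ with the same external and random predicates, the same databases, and the same distribution on each database. It may have internal predicates of its own. We call $\mathbf P$ **verifiable at** $\mathcal E$ if every rival is intervention equivalent to $\mathbf P$ on all databases similar to $\mathcal E$. A faithful $\mathbf P$ is **faithfully verifiable at** $\mathcal E$ if this holds for every faithful rival. Which programs have these properties?

**Definition 2** (Links and Covered Arcs). A **link** of an arc $\alpha\to\beta$ of $T_{\mathcal E}(\mathbf P)$ is an injective instance in $\hat{\mathcal E}$ that has an effect $B$ of type $\beta$ and a cause whose atom $A$ has type $\alpha$. The arc is **covered** if, for some link, such $A$ and $B$ have the same support and $A\to B$ is covered in $\mathrm{Graph}_{\hat{\mathcal E}}(\mathbf P)$.

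**Notation 1.** Given a rival $\mathbf P'$, fix a topological order $\prec$ of $T_{\mathcal E}(\mathbf P')$. An arc $\alpha\to\beta$ of $T_{\mathcal E}(\mathbf P)$ is **violated** if $\beta\prec\alpha$. Fix also a topological order of $T_{\mathcal E}(\mathbf P)$. The **first** violated arc is found by taking $\beta$ least, and then $\alpha$ greatest, in this second order.

**Lemma 2.** *The first violated arc $\alpha\to\beta$ is the only directed path from $\alpha$ to $\beta$ in $T_{\mathcal E}(\mathbf P)$. If $\mathbf P$ and $\mathbf P'$ are faithful, this arc is covered.*

This already disposes of triangle freeness.

**Theorem 2.** *Let $\mathbf P$ be faithful and let $T_{\mathcal E}(\mathbf P)$ have no covered arc. Then every faithful rival has the same ground graph on $\mathcal E$. It also has the same mechanisms at all parent assignments of positive probability.*

**Remark 1.** Theorem 2 contains [1, Theorem 8], with the proviso on positive probability made explicit. That theorem assumes that $\mathbf P$ is triangle free. Its clause conditions imply that a clause with causes has either two causes with different predicates, or a cause whose set of variables differs from that of the effect. Without triangles, a covered edge $A\to B$ has $\mathrm{Pa}(B)=\{A\}$. For a link, the first alternative contradicts this, and the second gives $A$ and $B$ different supports.

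For an exact criterion we restrict the learned program, but not its rivals.

**Definition 3** (Regular Programs). A program is **regular** if all its probabilities lie in $(0,1)$ and the following hold.

a) Every random predicate $r$ has a **leak**, that is, a clause with effect $r(X_1,\dots,X_k)$ and empty body.

b) No effect repeats a variable, and the causes of a clause have pairwise distinct atoms.

c) No determinate clause has a cause whose atom is obtained from the effect by permuting its arguments.

Triangles, negated causes and recursion through other individuals are all allowed. Two sets of literals are **contradictory** if their union contains an atom and its negation.

**Definition 4** (Reversible Arcs). Let $\mathbf P$ be regular. An arc $\alpha\to\beta$ of $T_{\mathcal E}(\mathbf P)$ is **reversible** if it satisfies the following conditions.

- **(R1)** It is the only directed path from $\alpha$ to $\beta$.
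- **(R2)** Each of its links is determinate and has exactly one cause of type $\alpha$. The argument list of this cause is a permutation of that of the effect. We call the atom of this cause and the effect the **ends** of the link, and the other causes its **context**.
- **(R3)** Any two of its links that share exactly one end have contradictory contexts.
- **(R4)** If the effect of an injective aggregating instance in $\hat{\mathcal E}$ is an end of one of its links, then the causes of that instance and the context of that link are contradictory.

Thus, in any given context, the arc joins disjoint pairs of variables on which no aggregation takes place.

A statement holds for **generic** probabilities if it holds outside the zero set of a nonzero integer polynomial in the $\pi(RC)$. This polynomial may depend on $\mathcal E$ and on $\mathbf P$ with its probabilities erased, but not on the rival. Algebraically independent probabilities, and hence almost all probabilities, are generic for all databases at once.

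The observation from the introduction takes the following general form.

**Lemma 3.** *Let $\mathbf P$ be regular, and let $\omega$ be a world on any database. Consider the multiset of non-constant polynomials $p_A^\omega$ with $\omega_A=1$. It is the same for $\mathbf P$ and for every rival.*

This invariant does not say which variable carries which polynomial. Genericity lets us recover that information.

**Lemma 4.** *Let $\mathbf P$ be regular with generic probabilities, and let $\mathbf P'$ be a rival. Then the following hold on $\hat{\mathcal E}$.*

i) *The determinate clauses of $\mathbf P$ and those of $\mathbf P'$, taken alone, induce the same distribution.*

ii) *No arc induced by an aggregating clause of $\mathbf P$ is violated.*

iii) *For all $A$ and $\omega$, the number $p_A^\omega(1)-p_A^\omega(0)$ is the same for both programs.*

**Lemma 5.** *In the situation of Lemma 4, every violated arc satisfies (R2), (R3) and (R4).*

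Conversely, a reversible arc can be reversed by a program.

**Lemma 6.** *Let $\mathbf P$ be regular with generic probabilities, and let $T_{\mathcal E}(\mathbf P)$ have a reversible arc. Then $\mathbf P$ has a rival that is not intervention equivalent to it on $\hat{\mathcal E}$. If $\mathbf P$ is faithful and the arc is covered, the rival can be chosen faithful.*

This rival extends $\mathbf I$ by definitions of types. Adding these definitions to $\mathbf P$ does not change its semantics, so the two programs can be taken to share $\mathbf I$ and $\mathbf C$, as in [1].

Lemmas 2, 5 and 6 yield our main result.

**Theorem 3.** *Let $\mathbf P$ be a regular program and $\mathcal E$ a database. For generic probabilities the following hold.*

i) *$\mathbf P$ is verifiable at $\mathcal E$ if and only if $T_{\mathcal E}(\mathbf P)$ has no reversible arc.*

ii) *If $\mathbf P$ is faithful, it is faithfully verifiable at $\mathcal E$ if and only if no arc of $T_{\mathcal E}(\mathbf P)$ is both reversible and covered.*

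Every arc has a link by Lemma 1. Hence (R2) gives a purely syntactic test.

**Corollary 1.** *Let $\mathbf P$ be regular with algebraically independent probabilities. Suppose that no determinate clause has a cause whose argument list is a permutation of that of its effect. Then every rival is intervention equivalent to $\mathbf P$ on every database.* $\square$

**Example 1.** Consider $\mathbf P_0$ on an arbitrary directed graph. The arc of $r(x)\to s(x)$ satisfies (R1)–(R3), and its links have empty contexts. So it is reversible exactly when $x$ has no successor. For generic probabilities, $\mathbf P_0$ is therefore verifiable at precisely those graphs in which every node has a successor.

**Example 2.** Add leaks to the trade program of [1, Example 6]. Its only determinate clause with causes is

$$\mathit{live}(C):\epsilon\leftarrow \mathit{grows}(C),\neg\mathit{corrupt}(C).$$

The arcs from $\mathit{grows}$ fail (R4), since $\mathit{grows}$ aggregates over importers. The arcs from $\mathit{corrupt}$ are reversible. So the program is generically not verifiable against unfaithful rivals, but it becomes verifiable once this literal is deleted.

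**Example 3.** Genericity cannot be omitted. Take nullary random predicates $a,b,c$ with leaks, an external predicate $u$, and the clauses

$$a\leftarrow u(Y),\qquad b\leftarrow\neg a,u(Y),\qquad c\leftarrow a,u(Y),\qquad c\leftarrow\neg b,u(Y).$$

No arc is reversible. Give all seven clauses probability $1/2$. Put $x:=1/2$ and $y:=2^{-n}$, where $n$ is the size of $u$. Listing values in the order $a,b,c$, we find

$$\pi(100)=\pi(001)=(1-xy)x^2y^2,\qquad \pi(110)=\pi(011)=(1-xy)(1-x)xy.$$

Hence exchanging $a$ and $c$ yields a rival, and in this rival $c$ has no causes.

**Procedure 1.** Given a regular $\mathbf P$ with generic probabilities and a database $\mathcal E$, compute $T_{\mathcal E}(\mathbf P)$ and the injective instances in $\hat{\mathcal E}$. Test each arc for (R1)–(R4). If no arc passes, $\mathbf P$ predicts all interventions on $\mathcal E$ correctly, whichever rival generated the data. Otherwise, the proof of Lemma 6 constructs a rival that disagrees with $\mathbf P$ on $\hat{\mathcal E}$. If faithfulness is assumed, only covered arcs need to be tested.

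## 4. Conclusion

We have characterized the regular programs with generic probabilities whose distributions determine their interventions, both with and without faithfulness. Aggregation carries causal information beyond Markov equivalence, and a program fails to be verifiable only if a single arc of a type graph can be reversed.

For programs that are not regular, or whose probabilities are exceptional, we have only the sufficient condition of Theorem 2. Like [1, Theorem 8], our results use distributions on more than one database. To verify interventions on $\mathcal E$, the proofs need them on the blow-ups of $\mathcal E$. It remains open how large a blow-up, and how many samples, suffice against rivals of bounded size.

## Proof Appendix

Primes mark the quantities of $\mathbf P'$. Put $c_A(\omega):=p_A^\omega(0)$ and $q_A(\omega):=p_A^\omega(1)-p_A^\omega(0)$. These are the total weights of the determinate and of the aggregating instances with effect $A$ that fire in $\omega$. Neither depends on $\omega_A$. We write $\kappa^0_A$ and $\pi^0$ for the mechanisms and the distribution given by the determinate clauses alone.

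**Proof of Lemma 1.** i) The quotient map $f:\mathcal E\to\bar{\mathcal E}$ is onto, and it preserves and reflects external atoms. For internal atoms we use induction on the strata and on the stages of the fixpoint computation. A clause application in $\mathcal E$ maps to one in $\bar{\mathcal E}$. Conversely, an application deriving $f(A)$ lifts to one with head $A$, because the head variables are distinct. In both directions the body holds by the induction hypothesis.

It follows that $\mathcal E$ satisfies the constraints if and only if $\bar{\mathcal E}$ does. The same argument applies to $\mathcal F$, which gives the claim.

ii) Admissible maps exist in both directions, so the type graphs agree by i). In $\bar{\mathcal E}$ the types are the orbits of the automorphism group. Given an arc $\alpha\to\beta$, every variable of type $\alpha$ in $\bar{\mathcal E}$ therefore has a child of type $\beta$. A cycle or loop of types would give an infinite walk in a finite acyclic ground graph.

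iii) Let $\iota$ be the instance. Take an admissible $g:\hat{\mathcal E}\to\mathcal F$, namely the given one if there is one. The twin classes of $\hat{\mathcal E}$ have more than $N$ elements. So we can choose pairwise distinct individuals $\iota^*(X)$ such that $g(\iota^*(X))$ is a twin of $\iota(X)$. If $D$ is given, we use its arguments for the variables of the effect.

Redefine $g$ at each $\iota^*(X)$ to be $\iota(X)$. The resulting map $g^*$ is admissible, and $\iota^*$ is an instance by i). $\square$

We note one consequence. Suppose that no effect repeats a variable and that $g$ is admissible. Then $g$ maps the determinate instances with effect $D$ bijectively to those with effect $g(D)$. Hence

$$\kappa^0_{g(D)}(\omega)=\kappa^0_D(\omega\circ g).\tag{1}$$

**Proof of Lemma 2.** Consider a longer path from $\alpha$ to $\beta$. Its last arc is not violated by the choice of $\alpha$, and its other arcs are not violated by the choice of $\beta$. This gives $\alpha\prec\beta$, a contradiction.

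Now let both programs be faithful. Their ground graphs $G,G'$ on $\hat{\mathcal E}$ are Markov equivalent, and an edge of $G$ is reversed in $G'$ exactly when its arc is violated. Take a link of $\alpha\to\beta$, with $A$ and $B$ as in Definition 2. Parents refer to $G$.

Let $C\in\mathrm{Pa}(A)$. By the choice of $\beta$, the graph $G'$ contains the collider $C\to A\leftarrow B$, which $G$ does not. So $C$ and $B$ are adjacent, and $C\in\mathrm{Pa}(B)$ by acyclicity.

Let $C\in\mathrm{Pa}(B)\setminus\{A\}$. The collider $A\to B\leftarrow C$ is absent from $G'$, so $A$ and $C$ are adjacent. An edge $A\to C$ would give a second path from $\alpha$ to $\beta$. Thus $C\in\mathrm{Pa}(A)$, and $A\to B$ is covered.

Suppose that some individual occurs in only one of $A$ and $B$. Exchange it with a twin that the link does not use. If it occurs in $A$, we obtain a second parent of $B$ of type $\alpha$. This parent is adjacent to $A$, contrary to Lemma 1 ii). If it occurs in $B$, we obtain a second child $B'$ of $A$ of type $\beta$. Then $B\to A\leftarrow B'$ is an unshielded collider of $G'$ but not of $G$. So the supports agree. $\square$

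**Proof of Theorem 2.** By Lemma 2 no arc is violated. The two ground graphs have the same adjacencies and are both oriented along $\prec$, so they coincide. At a parent assignment of positive probability, each mechanism is a conditional probability of the common distribution. $\square$

For Lemma 3 we need a linear independence statement.

**Lemma 7.** *Let $p_1,\dots,p_n$ be distinct non-constant polynomials with non-negative coefficients. Let $a_0,\dots,a_n$ be real polynomials such that*

$$a_0(t)+\sum_{i=1}^na_i(t)\log\bigl(1-e^{-p_i(t)}\bigr)=0$$

*for all integers $t\ge1$. Then all $a_i$ vanish.*

*Proof.* The sum tends to $0$, so $a_0=0$. Discard the indices with $a_i=0$, and suppose that some remain. Write $e^{-p_i}=u_ie^{-v_i}$, where $u_i>0$ is constant and $v_i(0)=0$. Order polynomials by their values at large $t$, and let $v$ be the least $v_i$.

For a prime $\ell$, expand the logarithms to order $\ell$. This gives

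$$\sum_w b_w(t)e^{-w(t)}=O\bigl(t^de^{-(\ell+1)v(t)}\bigr),\qquad b_w:=\sum_{i,\;1\le k\le\ell,\;kv_i=w}\frac{a_iu_i^k}{k},$$

for some $d$. Distinct polynomials that vanish at $0$ drift apart at least linearly. If the least $w$ with $b_w\neq0$ satisfied $w\le\ell v$, multiplying by $e^{w(t)}$ would therefore give $b_w(t)\to0$, which is impossible. Hence $b_{\ell v}=0$.

If $kv_i=\ell v$ with $k<\ell$, then $\ell$ is the numerator of the reduced fraction $v_i/v$. This happens for at most one prime per index $i$. For all large primes we thus have $\sum_{v_i=v}a_iu_i^\ell=0$. The $u_i$ in this sum are distinct. Divide by the largest $u_i^\ell$ and let $\ell\to\infty$. Then the corresponding $a_i$ vanishes, a contradiction. $\square$

**Proof of Lemma 3.** The common distribution is positive on every database. So no clause of $\mathbf P'$ with probability $1$ ever fires, and all mechanisms take values in $(0,1)$.

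Let $\omega$ be a world on $\mathcal F$, and let $\omega^t$ be its pullback to $\mathcal F^t$. Group the ground variables $A^*$ of $\mathcal F^t$ by their image $A$ in $\mathcal F$ and by the pattern $\rho$ of equalities among their arguments. The size of a group is

$$n_{A,\rho}(t)=\prod_a t(t-1)\cdots(t-k_a+1),$$

where $a$ runs over the support of $A$ and $k_a$ is the number of distinct copies of $a$ in $A^*$. So $n_{A,\rho}(1)$ is $1$ if $\rho$ is the pattern of $A$ itself, and $0$ otherwise.

Consider either program. An instance of $RC$ with effect $A$ has $t^{d(RC)}$ lifts with effect $A^*$ if the effect of $RC$ can be instantiated to the pattern $\rho$. Otherwise it has none. Hence the total weight firing at $A^*$ in $\omega^t$ is a polynomial $p_{A,\rho}(t)$ with non-negative coefficients. It equals $p_A^\omega$ when $\rho$ is the pattern of $A$. We obtain

$$\log\pi(\omega^t)=-\sum_{\omega_A=0,\ \rho}n_{A,\rho}\,p_{A,\rho}+\sum_{\omega_A=1,\ \rho}n_{A,\rho}\log\bigl(1-e^{-p_{A,\rho}}\bigr).$$

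By Lemma 7, for each non-constant $p$ the coefficient of $\log(1-e^{-p})$ is the same polynomial for both programs. Its value at $t=1$ counts the true variables $A$ with $p_A^\omega=p$. $\square$

**The genericity condition.** From now on $\mathbf P$ is regular, and we work in $\hat{\mathcal E}$ unless stated otherwise. For a set $S$ of individuals, the **block** $U_S$ consists of the ground variables whose arguments list $S$ without repetition. Fix values for all variables outside a block $U$. Then $\mu:=\prod_{D\in U}\kappa^0_D$ is a probability distribution on the assignments to $U$, which we call a **block distribution**.

Let $M$ be the number of ground variables times the number of instances of $\mathbf P$. For an integer vector $n$ indexed by the clauses of $\mathbf P$, write $z^n:=\prod z_{RC}^{n_{RC}}$. Consider the following equations in $z$, where all exponents have absolute value at most $M$:

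- **(G1)** $z^n=z^{n'}$;
- **(G2)** $\sum_\omega\pi^0(\omega)z^{m(\omega)}=1$, for a family of vectors $m(\omega)$;
- **(G3)** $\mu_1(e_1)\mu_2(e_2)=\mu_3(e_3)\mu_4(e_4)$, for block distributions $\mu_i$ of $\mathbf P$ and events $e_i$.

After clearing denominators, these are finitely many integer polynomial equations, and they do not depend on any rival. Our exceptional polynomial is the product of those that are not identities. Thus, for generic probabilities, *any of these equations that holds at all holds identically in $z$.*

We also use an elementary observation.

**(∗)** Let Boolean variables be linearly ordered, and let each $d_A$ be a function of the variables before $A$. If $\sum_A\omega_Ad_A(\omega)=0$ for all $\omega$, then every $d_A$ vanishes.

To see this, set the variables after $A$ to $0$ and compare the two values of $\omega_A$.

**Proof of Lemma 4.** Let $h_A(\omega)$ be the vector that counts, for each aggregating clause of $\mathbf P$, the firing instances with effect $A$. Then $e^{-q_A}=z^{h_A}$.

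Suppose $q'_A(\omega)>0$. Set $A$ to true and apply Lemma 3. It shows that $(c'_A(\omega),q'_A(\omega))$ is also a value of some pair $(c_B,q_B)$. Hence $e^{-q'_A}=z^{h'_A}$ for one of the count vectors $h'_A(\omega)$ of $\mathbf P$. If $q'_A(\omega)=0$, put $h'_A(\omega):=0$. By (G1), the vector $h'_A$ is determined by $q'_A$. So it depends only on the parents of $A$ in $\mathbf P'$. Lemma 3 also gives

$$\sum_A\omega_Ah_A=\sum_A\omega_Ah'_A.\tag{2}$$

i) We have

$$\pi(\omega)=\pi^0(\omega)\prod_{\omega_A=0}z^{h_A}\prod_{\omega_A=1,\ q_A>0}\frac{1-e^{-c_A-q_A}}{1-e^{-c_A}},$$

and likewise for $\mathbf P'$. The denominators are nonzero because $\mathbf P$ has leaks, and the last product is the same for both programs by Lemma 3. Thus

$$\pi'^0(\omega)=\pi^0(\omega)z^{m(\omega)},\qquad m(\omega):=\sum_{\omega_A=0}(h_A-h'_A).$$

Summing over $\omega$ gives an equation (G2), which must be an identity. Fix the parameters of the determinate clauses. The left side is then a combination of monomials in the aggregating parameters, with positive coefficients $\pi^0(\omega)$. It can equal $1$ only if every $m(\omega)$ is $0$. This proves i). Together with (2) it gives

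$$\sum_Ah_A=\sum_Ah'_A.\tag{3}$$

ii) Number the ground variables in an order that refines $\prec$. Fix an aggregating clause of $\mathbf P$ with $k\geq 1$ causes. Read (2) and (3) in the coordinate of this clause, as identities between multilinear polynomials in $\omega$.

Let $J$ be the set of its instances whose $k$ causes have distinct atoms. For $\iota\in J$, let $B_\iota$ be the effect, let $V_\iota$ consist of $B_\iota$ and the atoms of the causes, and let $L_\iota$ be the last element of $V_\iota$. The part of degree $k+1$ in (2) is

$$\pm\sum_{\iota\in J}\ \prod_{D\in V_\iota}\omega_D.$$

The sign is common to all terms, since it is given by the number of negated causes.

The function $h'_A$ involves only variables before $A$. So $\omega_Ah'_A$ consists of those monomials of (2) whose last variable is $A$. Comparing the parts of degree $k$ in (3), we find that the multisets $\{V_\iota\setminus\{B_\iota\}\}_{\iota\in J}$ and $\{V_\iota\setminus\{L_\iota\}\}_{\iota\in J}$ agree.

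Add up the positions of all variables in both multisets. It follows that the positions of the $B_\iota$ and those of the $L_\iota$ have the same sum. Since $L_\iota$ is never before $B_\iota$, we get $L_\iota=B_\iota$ for all $\iota\in J$. By Definition 3 b), $J$ contains all injective instances. Lemma 1 iii) now gives ii).

iii) By ii), the function $h_A$ also involves only variables before $A$. Apply (∗) to (2). $\square$

To prove Lemma 5, we first localize Lemma 4 i) to blocks.

**Lemma 8.** *In the situation of Lemma 4, every block $U$ satisfies $\prod_{D\in U}\kappa^0_D=\prod_{D\in U}\kappa'^0_D$.*

*Proof.* Under determinate clauses, the variables with support contained in a set $S$ are closed under parents. So the product of their mechanisms is their marginal distribution. By Lemma 4 i) and induction on $|S|$, the product over the variables with support exactly $S$ is the same for both programs. These variables form $U_S\cup W$, where $W$ contains those with a repeated argument.

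Let $\kappa''$ and $c''$ be given by the determinate clauses of $\mathbf P'$ whose effect repeats no variable. Then $c''_D\le c'_D$, with equality if $D$ has distinct arguments. We prove the claim for $U_S$ by downward induction on $|S|$. It is trivial when $|S|$ exceeds all arities.

Take the multiset of arguments of a variable in $W$, and let $j>|S|$ be its size. Since $j\le N$, there are a set $S^*$ of $j$ individuals and an admissible self-map $g$ that sends $S^*$ to this multiset. The map $g$ sends $U_{S^*}$ onto the variables with this multiset of arguments, and all its fibres have the same size. Apply the induction hypothesis for $S^*$ at $\omega\circ g$, use (1) for $\kappa^0$ and $\kappa''$, and take a root. Multiplying over all such multisets gives $\prod_W\kappa^0_D=\prod_W\kappa''_D$. Therefore

$$\frac{\prod_{U_S}\kappa^0_D}{\prod_{U_S}\kappa'^0_D}=\prod_{D\in W}\frac{\kappa'^0_D}{\kappa''_D}.\tag{4}$$

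We show that $c'_D(\omega)=c''_D(\omega)$ for all $D\in W$, by induction on the number of true variables in $W$. For a true $D$ this follows by setting $D$ to false, so its factor in (4) is $1$. A false $D$ contributes $e^{c''_D-c'_D}\le1$. Hence the left side of (4) is at most $1$ on all worlds that agree with $\omega$ outside $U_S$. Its numerator and denominator both sum to $1$ over these worlds. So it equals $1$, and so does every factor on the right. $\square$

**Proof of Lemma 5.** By Lemma 8, every block distribution $\mu$ on a block $U$ also factorizes according to $\mathbf P'$. This has the following consequence.

**(I)** The variables of $U$ of a given type are mutually independent under $\mu$, conditionally on the variables of $U$ of $\prec$-smaller type. Their conditional distributions are the $\kappa'^0_D$.

Conditional independence is expressed by equations (G3), so it persists when we change the probabilities of $\mathbf P$. We use the following **test probabilities**. Select one or two determinate clauses $RC_1,RC_2$ that have causes and have the same effect predicate $r$. Give them probabilities $\varepsilon_1,\varepsilon_2$, where $\varepsilon_2:=0$ if only one clause is selected. Give one leak of each predicate probability $1/3$, and all other clauses probability $0$.

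For an $r$-variable $D\in U$, let $f^i_D\in\{0,1\}$ indicate that an instance of $RC_i$ with effect $D$ fires. By Definition 3 c), it does not depend on the $r$-variables of $U$. Let $\nu$ be the product distribution on $U$ in which each variable is true with probability $1/3$. At the test probabilities,

$$\mu=\nu\prod_{D}(1+\psi_Dk_D),\qquad\psi_D:=3\omega_D-1,\qquad k_D:=\varepsilon_1f^1_D+\varepsilon_2f^2_D-\varepsilon_1\varepsilon_2f^1_Df^2_D,\tag{5}$$

where $D$ runs over the $r$-variables of $U$.

*Step 1: Links of a violated arc $\alpha\to\beta$ are determinate, and their causes of type $\alpha$ lie in the block of the effect.*

The first claim is Lemma 4 ii). Suppose that a link with effect $B\in U$ has a cause whose atom $A\notin U$ has type $\alpha$. Fix the values outside $U$ so that all causes outside $U$ hold. Let $\mu$ be the resulting block distribution, and let $\tilde\mu$ be the one obtained by flipping $A$.

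In the factorization of $\mathbf P'$, the marginal of $B$ involves only mechanisms of types $\preceq\beta$. None of them depends on $A$. So $\mu(B=1)=\tilde\mu(B=1)$, which is an equation (G3). At the test probabilities for the clause of the link, however, $\mu(B=1)>1/3=\tilde\mu(B=1)$. This is a contradiction.

By Definition 3 c), it follows that the two types of a violated arc have different predicates.

*Step 2: If $q_A(\omega)>0$, then $c_A(\omega)=c'_A(\omega)$.*

By Lemma 4 iii) we have $q_A=q'_A$. By (G1), a positive value of $q_A$ determines $h_A$ and hence the predicate of $A$. For each predicate $r$, Lemma 3 therefore gives

$$\sum_{A\text{ an }r\text{-variable}}\omega_A\,\mathbf 1[q_A>0]\,(c_A-c'_A)=0.$$

By Step 1, no arc between $r$-variables is violated. Fix the values of all other variables and apply (∗).

*Step 3: An expansion.*

Fix a violated arc $\alpha\to\beta$ and a link with effect $B\in U$. Let $r$ be the predicate of $B$, and let $RC_1$ be the clause of the link. Let $O$ consist of the variables of $U\setminus\{B\}$ of type $\prec\alpha$. Let $\mathcal A$ be a set of variables of $U$ of type $\alpha$. For assignments $o$ to $O$ and $a$ to $\mathcal A$, put

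$$Q_o(a):=\frac{2\,\mu(o,a,B=1)}{\mu(o,a,B=0)}.$$

Let $\mathbb E$ denote the $\nu$-average over those variables of $U\setminus(O\cup\mathcal A)$ that are not $r$-variables. Put $Z:=\prod_D(1+\psi_Dk_D)$, where $D$ runs over the $r$-variables of $O$. By (5), at the test probabilities we have $Q_o(a)=(1+2y)/(1-y)$, where

$$y=\frac{\mathbb E[k_BZ]}{\mathbb E[Z]}=\mathbb E k_B+\sum_D\psi_D\,\mathrm{Cov}(k_B,k_D)+\text{terms of order at least }3\text{ in }\varepsilon.$$

Moreover $\log Q_o(a)=3y-\frac32y^2+\cdots$. So the coefficient of $\varepsilon_1$ in $\log Q_o(a)$ is

$$3\,\mathbb Ef^1_B.\tag{6}$$

Now average the coefficient of $\varepsilon_1\varepsilon_2$ over the values of the $r$-variables in $o$, using $\nu$. Each $\psi_D$ has mean $0$, so the result is

$$-3\bigl(\mathbb E[f^1_Bf^2_B]+\mathbb Ef^1_B\;\mathbb Ef^2_B\bigr).\tag{7}$$

*Step 4: (R2) holds, and (R3) holds for links with a common effect.*

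Let $\mathcal A$ contain all variables of $U$ of type $\alpha$. By (I), the function $\log Q_o(a)$ is a sum of functions of single coordinates of $a$. The same then holds for (6) and (7). A nonzero multiple of a conjunction of literals on two or more distinct variables is not such a sum.

Suppose that the link has several causes of type $\alpha$. Choose $o$ and the values outside $U$ in agreement with its causes. Then (6) is a positive multiple of the conjunction of its causes of type $\alpha$, a contradiction. With Step 1 this proves (R2).

Suppose that two links with effect $B$ have different ends of type $\alpha$ and non-contradictory contexts. Their clauses $RC_1,RC_2$ differ, since a determinate clause has at most one instance with a given effect. Choose $o$ and the values outside $U$ in agreement with both contexts. Then (7) is a negative multiple of a conjunction of two literals on distinct variables, again a contradiction.

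*Step 5: (R4) holds.*

Suppose not. Then some world $\omega$ satisfies the context of a link with ends $A,B$, together with the causes of an aggregating instance with effect $A$ or $B$. Neither set of literals mentions $A$ or $B$, by acyclicity and Lemma 4 ii).

Assume that the effect is $B$. By Step 2 we have $c_B=c'_B$ for both values of $A$, and $c'_B$ does not depend on $A$. But the link fires for exactly one value of $A$, and it is the only instance of its clause with effect $B$. So $c_B$ takes two different values by (G1), a contradiction.

Assume that the effect is $A$. Take $o$ and the values outside $U$ from $\omega$, and let $\mathcal A:=\{A\}$. By (I) and Step 2,

$$\mu(A=1\mid o,B=b)=1-e^{-c_A(\omega)}\qquad\text{for }b=0,1.$$

Hence $Q_o(0)=Q_o(1)$. This is an equation (G3), so it also holds at the test probabilities. But (6) is a positive multiple of a literal on $A$, a contradiction.

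*Step 6: (R3) holds for links with a common end $A$ of type $\alpha$.*

Suppose that two such links have effects $B_1\ne B_2$, clauses $RC_1,RC_2$ and non-contradictory contexts. The variables $A,B_1,B_2$ lie in one block $U=U_S$. Since $B_1$ and $B_2$ have the same type, some admissible self-map $\sigma$ sends $B_1$ to $B_2$. It permutes $S$, preserves types, and maps the determinate instances with effect $B_1$ to those with effect $B_2$. If $RC_1=RC_2$, then $\sigma$ would fix $A$ and hence every element of $S$. So $RC_1\neq RC_2$.

Choose the values outside $U$, and an assignment $o$ to the variables of $U$ of type $\prec\beta$, in agreement with both contexts. Call a remaining variable of $U$ **free** if it is not an $r$-variable. In particular, $A$ is free. By (I) and (5), at the test probabilities,

$$0=\mathrm{Cov}_\mu(B_1,B_2\mid o)=\tfrac49\,\mathrm{Cov}_\mu(k_{B_1},k_{B_2}\mid o).$$

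The coefficient of $\varepsilon_1\varepsilon_2$ gives

$$\mathrm{Cov}_\nu(f^1_{B_1},f^2_{B_2})+\mathrm{Cov}_\nu(f^2_{B_1},f^1_{B_2})=0,\tag{8}$$

where the covariances are taken over the free variables.

Each of the four functions in (8) is zero or a satisfiable conjunction of literals on free variables. For two such conjunctions $u,v$ we have $\mathrm{Cov}_\nu(u,v)=\eta\,\nu(u)\nu(v)$. Here $\eta=-1$ if they are contradictory. Otherwise $\eta=1/\rho-1\ge0$, where $\rho$ is the probability of their common literals.

The functions $f^1_{B_1}$ and $f^2_{B_2}$ are nonzero and both involve $A$. So the first covariance in (8) is nonzero, and hence so is the second. All four functions are therefore nonzero, and $\sigma$ shows that $\nu(f^i_{B_1})=\nu(f^i_{B_2})$ for $i=1,2$. By (8), the two nonzero values of $\eta$ sum to $0$. They must be $-1$ and $1$, which forces $\rho=1/2$. But $\rho$ is a product of factors $1/3$ and $2/3$, a contradiction. $\square$

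**Proof of Lemma 6.** Let $\alpha\to\beta$ be reversible. Choose a link with ends $A_0,B_0\in U_S$. If the arc is covered, choose it so that $A_0\to B_0$ is covered. Let $\mathcal A$ and $\mathcal B$ be the sets of variables of $U_S$ of type $\alpha$ and $\beta$.

Let $\Gamma$ be the group of permutations of $S$ that extend to admissible self-maps. It acts freely and transitively on $\mathcal A$ and on $\mathcal B$, so $|\mathcal A|=|\mathcal B|=|\Gamma|$.

*New mechanisms.* Consider the determinate instances with effect in $\mathcal A\cup\mathcal B$. Let $L$ be the set of atoms of their causes that do not have type $\alpha$. These atoms have support in $S$, and none has type $\beta$.

Given an assignment to $L$, call $A\in\mathcal A$ and $B\in\mathcal B$ **matched** if they are the ends of a link whose context holds. By (R3), matched pairs are disjoint. The weight $c_A$ depends only on $L$. By (R2), the weight $c_B$ depends only on $L$ and on the partner of $B$, if there is one.

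For each matched pair, use Bayes' rule to write

$$\kappa^0_A\,\kappa^0_B=\kappa^*_B\,\kappa^*_A,$$

where $\kappa^*_B$ is the marginal of $B$ and $\kappa^*_A$ is the conditional distribution of $A$ given $B$. For unmatched $D$ put $\kappa^*_D:=\kappa^0_D$. All values lie in $(0,1)$. Every $\sigma\in\Gamma$ maps these links to one another, so (1) gives

$$\kappa^*_{\sigma(D)}(\omega)=\kappa^*_D(\omega\circ\sigma).\tag{9}$$

*The rival.* Being twins is first-order definable without equality, and so is having a given type. The defining formula asserts that there are pairwise non-twin representatives satisfying the diagram of $\bar{\mathcal E}$, that every individual is a twin of one of them, and that the arguments are twins of the prescribed ones. With one new predicate per subformula, this becomes a stratified extension of $\mathbf I$ that obeys Assumption 1.

Obtain $\mathbf P'$ from $\mathbf P$ as follows.

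1. Keep the aggregating clauses.
2. Add to each determinate clause the condition that its effect has neither type $\alpha$ nor type $\beta$.
3. For $D\in\{A_0,B_0\}$, add one clause for each assignment to the other variables on which $\kappa^*_D$ depends. It has effect $D$, the literals of the assignment as causes, and the corresponding $\kappa^*_D$-probability of $D$ being true. Its condition says that the effect has the type of $D$. In these clauses the elements of $S$ are replaced by distinct variables.

Nothing changes on databases that are not similar to $\mathcal E$. On similar ones, the arc $\alpha\to\beta$ disappears by (R2) and Lemma 1 iii). Each new arc is either $\beta\to\alpha$ or leads from a type occurring in $L$ to $\alpha$ or $\beta$. Merging $\alpha$ and $\beta$ in $T_{\mathcal E}(\mathbf P')$ therefore gives a subgraph of the contraction of $\alpha\to\beta$ in $T_{\mathcal E}(\mathbf P)$. This contraction is acyclic by (R1). So $\mathbf P'$ is acyclic.

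*The distributions agree.* Let $\mathcal F$ be similar to $\mathcal E$, and let $\omega$ be a world on $\mathcal F$. Let $\mathcal T$ be the set of restrictions to $S$ of admissible maps $\hat{\mathcal E}\to\mathcal F$. For each $D\in\mathcal A\cup\mathcal B$, the map $g\mapsto g(D)$ is a bijection from $\mathcal T$ onto the variables of $\mathcal F$ that have the type of $D$. By (1) and (9),

$$\kappa^0_{g(D)}(\omega)=\kappa^0_D(\omega\circ g),\qquad\kappa'^0_{g(D)}(\omega)=\kappa^*_D(\omega\circ g).$$

If $D$ is unmatched in $\omega\circ g$, these two values agree. Since the aggregating clauses were kept, we get $\kappa_{g(D)}(\omega)=\kappa'_{g(D)}(\omega)$.

If $D$ is matched, no aggregating instance with effect $g(D)$ fires in $\omega$. Otherwise, Lemma 1 iii) would lift it to an injective instance with effect $D$. The world $\omega\circ g^*$ would then satisfy both the causes of that instance and the context of a link with end $D$, contrary to (R4). So for matched $D$ the two displayed values are the full mechanisms.

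It follows that for every $g\in\mathcal T$,

$$\prod_{D\in\mathcal A\cup\mathcal B}\kappa_{g(D)}(\omega)=\prod_{D\in\mathcal A\cup\mathcal B}\kappa'_{g(D)}(\omega).$$

Multiply over all $g\in\mathcal T$. Each variable of type $\alpha$ or $\beta$ then occurs exactly $|\Gamma|$ times. Taking a root shows that the product of their mechanisms is unchanged. All other mechanisms are unchanged as well, so $\mathbf P'$ is a rival.

In the context of the chosen link, $\kappa_{B_0}$ depends on $A_0$ by (G1). In contrast, $\kappa'_{B_0}$ does not. So the programs are not intervention equivalent on $\hat{\mathcal E}$.

*Faithfulness.* Let $\mathbf P$ be faithful and let $A_0\to B_0$ be covered. For $D\in\{A_0,B_0\}$ and $g\in\mathcal T$, Lemma 1 gives

$$\mathrm{Pa}(g(D))=\{g^*(C): C\in\mathrm{Pa}(D),\ g^*\text{ an admissible extension of }g\}.$$

Hence all edges $g(A_0)\to g(B_0)$ are covered in $\mathrm{Graph}_{\mathcal F}(\mathbf P)$. They have pairwise disjoint endpoints, so each stays covered when the others are reversed. By Theorem 1, reversing all of them gives a Markov equivalent graph $G^*$, to which the distribution is faithful.

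Variables of equal type are non-adjacent, so $\sigma(A_0)$ is the only parent of $\sigma(B_0)$ of type $\alpha$. Thus $A_0$ and $B_0$ can be matched only with each other. Whether or not they are matched, $\kappa^*_{B_0}$ and $\kappa^*_{A_0}$ arise from $\kappa^0_{A_0}\kappa^0_{B_0}$ by Bayes' rule. So they involve only $A_0$, $B_0$ and $\mathrm{Pa}(A_0)$.

Consequently, $\mathrm{Graph}_{\mathcal F}(\mathbf P')$ is a subgraph of $G^*$. A missing edge would give a conditional independence between two variables adjacent in $G^*$, contrary to faithfulness. So the two graphs are equal, and $\mathbf P'$ is faithful. $\square$

**Proof of Theorem 3.** The "only if" directions are Lemma 6. For the converse, let $\mathbf P'$ be a rival. If some arc is violated, the first one is reversible by Lemmas 2 and 5. If both programs are faithful, it is also covered by Lemma 2. Under the respective hypothesis, no arc is therefore violated.

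Let $\mathcal F$ be similar to $\mathcal E$. Any ordering of its ground variables that refines $\prec$ is a topological order of both ground graphs. The common distribution is positive. So $\kappa_A$ and $\kappa'_A$ both equal the conditional distribution of $A$ given the earlier variables, and the programs are intervention equivalent on $\mathcal F$. $\square$
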